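# A Complete Criterion for Transportable Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor is useful in a new domain only if what it has learned survives the change of domain. Jalaldoust and Bareinboim call a representation *transportable* when the source distributions and a selection diagram fix the conditional mean of the label in the target, and they give a sufficient graphical condition. We give a necessary and sufficient one, together with a transport formula. It applies to every measurable representation of discrete or continuous features, with hidden confounders, any number of sources, and causal diagrams that may differ between domains. The gain can be as large as the difference between nearly perfect prediction and nearly random guessing. We then revisit their duality between invariance and transportability. Its r-faithfulness assumption fails in every model of a four-variable chain. For finite supports, we prove the duality without that assumption, for almost every model and all representations at once.

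## 1 Introduction

Every inference from past cases to a new one supposes that something has stayed the same. In statistical learning, the whole distribution is supposed to stay the same. Domain generalization drops this supposition: labeled data come from several sources, and predictions are needed in a target from which there are no data. Transportability theory [15] supposes instead that certain causal mechanisms are shared. Complete algorithms decide whether this determines the target distribution of a label given a *subset* of the features [4, 13].

Learning systems, however, condition on a *function* $\phi(\mathbf X)$ of the features. Jalaldoust and Bareinboim [9] brought such representations into the theory. Their Theorem 1 adds a node for $\phi$ to the selection diagram and shows that $\phi$ is transportable if the gTR algorithm [13] succeeds on the result. Their Theorem 2 equates transportability with invariance across the sources, under a stability assumption and r-faithfulness. The first result is silent when gTR fails, and the second when r-faithfulness fails. Our contributions address both gaps.

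- (Section 2) We characterize transportable representations (Thm. 1). For finite supports, a representation that fails our criterion is non-transportable from the source data of almost every model. The criterion takes polynomial time for linear maps and for tables, whereas the problem is $\mathsf{C_=P}$-hard for circuits (Cors. 1 and 2).
- (Section 3) We show that r-faithfulness can be impossible to satisfy. For finite supports, we identify the graphical condition that invariance generically expresses and derive the duality from it (Thm. 2).

**Preliminaries.** Let $\mathbf V=\mathbf X\cup\{Y\}$, with $Y$ binary. Each $V$ takes values in a standard Borel space with a reference probability $\lambda_V$ that is not a point mass. On a countable space, $\lambda_V$ has full support. We write $\lambda_S$ for the product over $S$, $\lambda=\lambda_{\mathbf V}$, and $E_V$ for integration of the coordinate $V$ against $\lambda_V$.

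The sources $1,\dots,T$ and the target $*$ are acyclic structural causal models with independent exogenous variables. After averaging out private noise, the mechanism of $V$ in domain $i$ is a *kernel* $\theta^i_V(v\mid \mathbf{pa}_V,\mathbf u_V)$, that is, a probability density with respect to $\lambda_V$. This is no restriction for countable supports; for other supports it is an assumption. As in [9], each distribution $P^i$ is positive: its density $p^i$ is positive $\lambda$-almost everywhere.

The diagram $\mathcal G^i$ has arrows from $\mathbf{Pa}_V$ to $V$, and $V\leftrightarrow W$ whenever $\mathbf U_V\cap\mathbf U_W\ne\emptyset$. The selection diagram $\mathcal G^\Delta$ consists of these diagrams and the discrepancy sets $\Delta_{ij}$. If $V\notin\Delta_{ij}$, then $V$ has the same arguments, the same kernel and the same law of $\mathbf U_V$ in domains $i$ and $j$. Taking transitive closures, we may assume that for each $V$ this is an equivalence relation on the domains. A *mechanism* is a variable together with one of its equivalence classes. A *system* is a tuple of models consistent with $\mathcal G^\Delta$; we assume that one exists.

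The *c-components* of a graph are its components under bidirected edges, and a *sink* is a vertex without children. The c-factor of $S\subseteq\mathbf V$ is $Q^i[S]=\mathbb E_{P^i(\mathbf u)}\prod_{V\in S}\theta^i_V$, so that $p^i=Q^i[\mathbf V]$. If $V$ is a sink of the induced graph $\mathcal G^i[S]$, and $S'$ is a union of its c-components, then

$$E_VQ^i[S]=Q^i[S\setminus \{V\}],\qquad Q^i[S]=Q^i[S']\,Q^i[S\setminus S'].\tag{1}$$

A set is *reachable* in a graph if it is obtained from the vertex set by repeatedly deleting a sink or passing to a union of c-components [5, 18].

When supports are finite, a *finite parametrization* fixes argument sets and exogenous laws consistent with $\mathcal G^\Delta$. Each exogenous variable has finitely many values, at least two, all of positive probability. A system is then given by one strictly positive kernel per mechanism, and "almost every system" refers to Lebesgue measure on these kernels.

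## 2 Transportability of Representations

A representation is a variable $\mathbf R=\phi(\mathbf X)$, where $\phi$ is a measurable map into a standard Borel space. Its score function is $l_\phi(\mathbf r)=\mathbb E_{P^*}[Y\mid\mathbf R=\mathbf r]$.

**Definition 1 (Transportability; cf. [9, Def. 5]).** *A representation is transportable from $\mathbb P=(P^1,\dots,P^T)$ if any two systems with these source distributions have the same score almost everywhere. It is transportable given $\mathcal G^\Delta$ if this holds for every $\mathbb P$.*

The test in [9] certifies the second property. It conditions on the features that can be recovered from every value of $\phi$. It also conditions on a new node $\bar{\mathbf R}$, whose parents are the other features on which $\phi$ depends. Two examples show what this misses.

**Example 1 (A chain).** Take binary variables $X_1\to X_2\to X_3\to Y$, with every discrepancy set equal to $\{X_1\}$. Let the level sets of $\phi$ be

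$$\{000,001\},\quad\{010,110\},\quad\{101,111\},\quad\{011\},\quad\{100\}.$$

No feature is constant on all five sets. So gTR needs $P^*(x_1)$, and it fails. Yet the score is $\mathbb E[Y\mid X_2=0]$ on the first set and $\mathbb E[Y\mid x_3]$ on the others, and these quantities agree in all domains. □

**Example 2 (Choosing a sensor).** Let $X_1,\dots,X_T$ be binary sensors, $T\ge2$, and let $X_0\in\{1,\dots,T\}$ name the sensor to consult. All variables share a hidden cause, and there are no arrows. The set $\Delta_{*j}$ consists of all sensors except $X_j$, and any two sources differ in all sensors. The representation $R=X_{X_0}$ is transportable, because

$$P^*(y,R=r)=\sum_{j=1}^TP^j(y,X_0=j,X_j=r).$$

If a representation depends on two sensors, gTR needs a c-factor containing both, and no source supplies it. Hence [9, Thm. 1] certifies only functions of $X_0$ and at most one sensor.

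Now let $\mathbf X$ be uniform in the target, and let $Y$ be $X_{X_0}$ flipped with probability $\varepsilon$. Predicting $R$ has error $\varepsilon$. Every classifier built on a certified representation has error at least $\frac12-\frac1{2T}$. □

We must therefore treat each level set separately, and look at its internal structure. Draw $\mathbf X$ from $\lambda_{\mathbf X}$. Let $\nu$ be the law of $\phi(\mathbf X)$, and let $\mu^{\mathbf r}$ be the conditional law of $\mathbf X$ given $\phi(\mathbf X)=\mathbf r$. Neither depends on the data. For finite supports and uniform $\lambda$, the measure $\mu^{\mathbf r}$ is simply uniform on $\phi^{-1}(\mathbf r)$.

**Definition 2 (Blocks and interactions).** *Let $\mu$ be a probability measure on the features, with marginals $\mu_J$.*

1. *A feature $V$ is determined if $\mu_V$ is a point mass, free if $\mu=\mu_{\mathbf X\setminus \{V\}}\otimes\lambda_V$, and constrained otherwise. We write $\mathbf Z$ for the determined features and $\mathbf z$ for their values.*
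2. *The blocks are the parts of the finest partition of $\mathbf X$ into groups that are mutually independent under $\mu$.*
3. *A set $I$ of constrained features is an interaction if the following signed measure is nonzero:*

$$\mu^{[I]}=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\,\mu_J\otimes\lambda_{I\setminus J}.$$

The first item localizes [9, Def. 7] to one level set. The finest partition exists because a measure that factorizes over two partitions factorizes over their common refinement. Determined and free features are singleton blocks. The measures $\mu^{[I]}$ are the terms of Hoeffding's decomposition [8], and $\emptyset$ is always an interaction.

**Definition 3 (Core).** *Let $A$ consist of $Y$, the features that are not free, and their ancestors in $\mathcal G^*$. Link two members $V,W$ of $A$ if*

- *they lie in the same block, or*
- *$V\to W$ in $\mathcal G^*$ and $V\notin\mathbf Z$, or*
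- *$V\leftrightarrow W$ in $\mathcal G^*$.*

*The core $K$ is the connected component of $Y$ under these links. For an interaction $I\subseteq K$, put*

$$B_I=K\cap\mathrm{An}_{\mathcal G^*}(I\cup\mathbf Z\cup\{Y\}),$$

*where every vertex counts as its own ancestor.*

**Definition 4 (Core criterion).** *A set $C$ is covered if, for some source $i=i(C)$, it is disjoint from $\Delta_{*i}$ and reachable in $\mathcal G^i$. The core criterion holds at $\mathbf r$ if, with $\mu=\mu^{\mathbf r}$, every c-component of $\mathcal G^*[B_I]$ is covered for every interaction $I\subseteq K$.*

In words, mechanisms outside the core cancel from the score. What remains splits into one term per interaction, and different terms may use different sources. When the domains share a diagram, the reachability requirement holds automatically (Lemma 1).

**Example 3 (Exs. 1 and 2 continued).** Take $\lambda$ uniform. In the chain, the core is $\{X_3,Y\}$ on the first level set and $\{Y\}$ on the others. It never contains $X_1$. In the sensor example, the core is $\mathbf V$, and $\mu^r$ has density $2\sum_j1[x_0=j]\,1[x_j=r]$. Every interaction thus lies in some $\{X_0,X_j\}$, and source $j$ covers the corresponding $B_I$. The criterion holds in both examples. □

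**Theorem 1 (Complete graphical transportability).** *A representation is transportable given $\mathcal G^\Delta$ if and only if the core criterion holds at $\nu$-almost every $\mathbf r$. More precisely:*

*(a) If the criterion holds almost everywhere, then in every system, for almost every $\mathbf r$,*

$$l_\phi(\mathbf r)=\frac{\sum_I\int y\prod_C Q^{i(C)}[C]\,d\kappa_I}{\sum_I\int \prod_C Q^{i(C)}[C]\,d\kappa_I},\qquad \kappa_I=\mu^{[I]}\otimes\delta_{\mathbf z}\otimes\lambda_{\mathbf V\setminus(I\cup\mathbf Z)}.\tag{2}$$

*Here $\mu=\mu^{\mathbf r}$, the set $I$ ranges over the interactions in $K$, and $C$ ranges over the c-components of $\mathcal G^*[B_I]$. The right side is determined by $\mathbb P$.*

*(b) Otherwise, there are two systems with the same source distributions whose scores differ on a set of positive measure.*

*(c) Suppose that supports are finite and the criterion fails at some value of $\phi$. Then, in every finite parametrization and for almost every system, $\phi$ is not transportable from the source distributions of that system.*

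All proofs appear in Appendix A. Necessity is the harder direction, since an unknown quantity might cancel between the numerator and the denominator of the score. We exclude this by showing that a suitable numerator, restricted to the core, is an irreducible polynomial in the kernels. We then perturb the target without changing any source distribution or enlarging any observed support.

**Remark.** "Almost every" in (c) cannot be replaced by "every". In Example 1, if $Y$ happens to be independent of $X_3$, then all representations are transportable from $\mathbb P$. This includes the constant one, which fails the criterion.

**Corollary 1 (Linear representations).** *Let the features be real, with standard normal reference measures. Let $\phi(\mathbf x)=M\mathbf x$, and let $\Sigma$ be the orthogonal projection onto $\ker M$. Then $X_k$ is determined iff $\Sigma_{kk}=0$, and free iff column $k$ of $M$ is zero. The blocks are the components of the graph with edges $\{j,k\}$ for $\Sigma_{jk}\neq0$. The representation is transportable given $\mathcal G^\Delta$ iff every c-component of $\mathcal G^*[K]$ is covered. For rational $M$, this is decidable in polynomial time.*

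**Corollary 2 (Tables and circuits).** *For finite supports, transportability given $\mathcal G^\Delta$ is decidable in time polynomial in $T$ and the size of the table of $\phi$. When $\phi$ is given by a Boolean circuit, the problem is $\mathsf{C_=P}$-hard, and hence $\mathsf{coNP}$-hard.*

## 3 Data-Driven Transportability

Suppose now that the diagram is unknown, and put $\Delta=\bigcup_{i,j=1}^T\Delta_{ij}$. Causal mechanistic stability (CMS) [9] allows as a target any model that has the sources' common diagram and shares their mechanisms outside $\Delta$. Write $\mathrm{INV}_{ij}[\phi]$ if $\mathbb E_{P^i}[Y\mid\mathbf r]=\mathbb E_{P^j}[Y\mid\mathbf r]$ for all $\mathbf r$.

Besides CMS, Theorem 2 of [9] assumes *r-faithfulness*. This requires that, for every $\phi$ satisfying $\mathrm{INV}_{ij}[\phi]$, the selection node pointing into $\Delta_{ij}$ be d-separated from $Y$ by $\bar{\mathbf R}$ and the recoverable features.

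**Example 4 (Ex. 1 continued).** Take two sources in the chain. The representation of Example 1 satisfies $\mathrm{INV}_{12}$ in every system. No feature is recoverable, so the path $S_{12}\to X_1\to X_2\to X_3\to Y$ stays open. Hence no system with this selection diagram is r-faithful. □

The core gives the graphical condition that invariance does express. Write $K_{\mathbf r}$ for the core of $\mu^{\mathbf r}$ in the common diagram.

**Theorem 2 (Duality without r-faithfulness).** *Let supports be finite, let the sources share a diagram, and fix a finite parametrization. For almost every system, simultaneously for all $\phi$ and all sources $i,j$,*

$$\mathrm{INV}_{ij}[\phi]\iff K_{\mathbf r}\cap\Delta_{ij}=\emptyset\ \text{ for all }\mathbf r.\tag{3}$$

*For these systems, the following are equivalent for every $\phi$:*

1. *$\mathrm{INV}_{ij}[\phi]$ holds for all sources $i,j$.*
2. *$K_{\mathbf r}\cap\Delta=\emptyset$ for all $\mathbf r$.*
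3. *All targets allowed by CMS have the same score.*

*In that case the target score equals the common source score.*

The exceptional set does not depend on $\phi$. The guarantee therefore also applies to a representation chosen for its invariance on the source distributions, as in the approach of [1]. We next compare our results with earlier work.

### 3.1 On Lee et al. [13] and Chen and Darwiche [2, 3]

Completeness is known for queries that condition on values of variables [4, 13]; Kivva et al. [11, 12] treat the related identification problems under positivity. For feature selection, our only interaction is $\emptyset$, and Theorem 1 reduces to the familiar c-component test. Those completeness results do not carry over to the added node $\bar{\mathbf R}$, whose mechanism is known and deterministic.

Chen and Darwiche show that functional dependencies [2] and context-specific independencies [3] can make further effects identifiable, in the latter case for particular states only. Example 1 is in that spirit. Here the whole function $\phi$ is known, and Theorem 1 says exactly what this knowledge yields.

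### 3.2 On Jalaldoust et al. [10]

Partial transportability [10] bounds a target quantity by optimizing over the models that fit given source data. Felekis et al. [7] obtain intervals for bounded mechanism shifts. These methods remain useful when our criterion fails. Theorem 1 answers the complementary structural question: for which diagrams and representations must the score be determined exactly?

### 3.3 On Evans [5]

Evans proved that discrete latent-variable models have the same dimension as their nested Markov models. Several of our tools come from that line of work. Lemma 3 is a version of his Lemma 3.7, and the final induction in Lemma 5 follows the parametrization of Evans and Richardson [6]. The hidden signs in Lemma 5 adapt the parity constructions of Shpitser and Pearl [17] and the perturbations in [5].

That factors of a multilinear polynomial use disjoint variables is standard [16], and the genericity argument is Meek's [14]. The new ingredients are the criterion, the irreducibility result in Lemma 4, and the exact simultaneous correction of all sources in Lemma 5.

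## 4 Conclusions

Whether a representation is transportable depends on how its level sets factor and on which interactions they contain. Together with the selection diagram, this information gives a complete criterion and a transport formula. For finite supports, it also justifies invariance-based generalization in almost every model, including models of diagrams for which r-faithfulness is impossible. Theorem 2 makes no claim about infinite supports, and we have not studied the estimation of (2) from samples.

## A Proofs

Throughout, $\rho=\mu\otimes\lambda_Y$. The law of $\mathbf R$ in each domain is equivalent to $\nu$. With $\mu=\mu^{\mathbf r}$, Bayes' rule gives, for almost every $\mathbf r$,

$$l_\phi(\mathbf r)=\frac{\int y\,p^*\,d\rho}{\int p^*\,d\rho},\qquad 0<\int p^*\,d\rho<\infty.\tag{4}$$

Möbius inversion gives, for each set $J$ of constrained features,

$$\mu_J=\sum_{I\subseteq J}\mu^{[I]}\otimes\lambda_{J\setminus I}.\tag{5}$$

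### A.1 Properties of the core

The two lemmas below hold for any probability measure $\mu$.

**Lemma 1.**

*(i) If $C\subseteq S$ and $C$ is reachable in $\mathcal G$, then $C$ is reachable in $\mathcal G[S]$. Hence a subset of a covered set is covered, provided it is reachable in $\mathcal G^*$.*

*(ii) $B_I$ is the set of ancestors of $I\cup(\mathbf Z\cap K)\cup\{Y\}$ in $\mathcal G^*[K]$. Its c-components are reachable in $\mathcal G^*$.*

*(iii) Every $V\in K$ lies in $B_I$ for some interaction $I\subseteq K$.*

*Proof.* (i) Intersect with $S$ each set in a sequence that reaches $C$. Every step remains legal or becomes trivial. If source $i$ covers $S$, then $\mathcal G^i[S]=\mathcal G^*[S]$, so in $\mathcal G^i$ we can reach first $S$ and then $C$.

(ii) A directed path in $A$ that starts in $K$ stays in $K$ up to and including its first determined vertex, if it has one. This gives the first claim. The set $\mathrm{An}_{\mathcal G^*}(I\cup\mathbf Z\cup\{Y\})\subseteq A$ is reached by deleting sinks. The set $B_I$ is a union of its c-components, because no bidirected edge joins $K$ to $A\setminus K$.

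(iii) Let $V\in K\setminus B_\emptyset$. Then $V$ has a directed path, possibly trivial, to a constrained feature $W$, and this path has no determined vertex. So $W$ and its block $J$ lie in $K$. If no interaction $I\subseteq J$ contained $W$, then (5) would make $W$ free. For an interaction $I\subseteq J$ containing $W$, we have $V\in B_I$. □

**Lemma 2.** *If $0<\int p^*d\rho<\infty$, the ratio in (4) equals $\int y\,Q^*[K]\,d\rho\big/\int Q^*[K]\,d\rho$.*

*Proof.* The variables outside $A$ are free, and $A$ contains its ancestors. Integrating them out by (1) replaces $p^*$ with $Q^*[A]=Q^*[K]\,Q^*[A\setminus K]$. Every arrow between $K$ and $A\setminus K$ starts at a determined feature. Thus, $\rho$-almost surely, the two factors are functions of the variables in $K$ and in $A\setminus K$, respectively. These groups are independent under $\rho$, since $K\setminus\{Y\}$ is a union of blocks. So the integral of $Q^*[A\setminus K]$ cancels. □

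### A.2 Proof of Theorem 1(a)

We first recall why $P^i$ determines $Q^i[S]$ almost everywhere when $S$ is reachable in $\mathcal G^i$ [18]. Every c-factor has $\lambda$-integral one and is positive wherever $p^i$ is. Deleting a sink is an integration, by (1). Now let $S'$ be a union of c-components of $S$. List $S$ in topological order as $V_1,V_2,\dots$, and put $S_k=\{V_1,\dots,V_k\}$. Each $Q^i[S_k]$ is obtained from $Q^i[S]$ by deleting sinks, and (1) gives, almost everywhere,

$$Q^i[S']=\prod_{k:\,V_k\in S'}Q^i[S_k]/Q^i[S_{k-1}].$$

Next, for each fixed $J\subseteq\mathbf X$, the measures $\mu^{\mathbf r}_J\otimes\lambda_{\mathbf V\setminus J}$ average to $\lambda$ over $\mathbf r\sim\nu$. Each $\kappa_I$ is a finite signed combination of such measures. Hence, for almost every $\mathbf r$, all c-factors are integrable against these measures, and a given $\lambda$-null set is null for them. In particular, the right side of (2) is determined by $\mathbb P$ almost everywhere.

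The factor $Q^*[K]$ depends only on $K\cup\mathbf Z$. By (5), applied to the constrained features in $K$, the measures $\rho$ and $\sum_I\kappa_I$ have the same marginal on this set. Under $\kappa_I$, the variables in $K\setminus B_I$ are integrated against $\lambda$. By Lemma 1(ii), they can be deleted as successive sinks. So for $g=1$ and $g=y$,

$$\int g\,Q^*[K]\,d\rho=\sum_I\int g\,Q^*[B_I]\,d\kappa_I.$$

Finally, $Q^*[B_I]=\prod_CQ^*[C]$, and $Q^*[C]=Q^{i(C)}[C]$ because $C\cap\Delta_{*i(C)}=\emptyset$. Lemma 2 gives (2). □

### A.3 Nothing cancels inside the core

In A.3 and A.4, supports are finite and a finite parametrization is fixed. A *direction* for $V$ is a function $h_V(v,\mathbf{pa}_V)$ with $E_Vh_V=0$.

**Lemma 3.** *Let $g$ be a function of a nonempty set $S$ and its parents, with $E_Vg=0$ for every sink $V$ of $\mathcal G[S]$. Then $g$ is a finite sum of products $\prod_{V\in S}h_V$ of directions.*

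*Proof.* The function $g$ is a sum of products $\prod_Wb_W(w)$ over $S$ and its parents, with $E_Wb_W=0$ for each sink $W$. Consider one product. For a sink, put $a_W=b_W$. For any other $W\in S$, put $a_W(w)=1[w=w_0]-\lambda_W(w_0)$ for a fixed value $w_0$; this has mean zero and never vanishes. For a parent outside $S$, put $a_W=1$. Choose a child $c(W)\in S$ for each $W$ other than the sinks. Then the functions

$$h_V=a_V\prod_{W:\,c(W)=V}b_W/a_W\qquad(V\in S)$$

are directions, and their product is $\prod_Wb_W$. □

Fix any probability measure $\mu$ on the features, and define

$$N=\int(1+y)\,Q^*[K]\,d\rho,\qquad D=\int Q^*[K]\,d\rho.$$

By Lemma 2, the ratio in (4) is $N/D-1$. We regard $N$ and $D$ as polynomials on the product, over $V\in K$, of the affine spaces $\{\theta_V:E_V\theta_V=1\}$. The positive kernels form a nonempty open subset. Both polynomials have degree at most one in each $\theta_V$.

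For directions $h=(h_V)_{V\in C}$ with $C\subseteq K$, let $\partial_h$ be the mixed directional derivative. In the integrals above, it replaces $\theta_V$ by $h_V$ for all $V\in C$.

**Lemma 4.** *The polynomial $N$ is irreducible. If $\emptyset\ne C\subseteq B_I$ for an interaction $I\subseteq K$, there are directions $h=(h_V)_{V\in C}$ such that $D\,\partial_hN-N\,\partial_hD$ is a nonzero polynomial.*

*Proof.* Call a kernel *plain* if it ignores its exogenous arguments.

*Step 1: for each such $C$, some $\partial_hN$ is not identically zero on plain kernels.* Let $f=(1+y)\,d\rho_K/d\lambda_K$. It is the sum of the orthogonal terms

$$f_S=\prod_{V\in S}(1-E_V)\prod_{V\in K\setminus S}E_V\,f,\qquad S\subseteq K.$$

Write $\mathrm{an}(S)$ for the ancestors of $S$ in $\mathcal G^*[K]$. For plain kernels, with parents outside $K$ set to $\mathbf z$,

$$N=\sum_S\int f_S\prod_{V\in \mathrm{an}(S)}\theta_V\,d\lambda_K.\tag{6}$$

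For $S_0=I\cup(\mathbf Z\cap K)\cup\{Y\}$, we have

$$f_{S_0}=(y-\lambda_Y(1))\;\frac{d\mu^{[I]}}{d\lambda_I}\prod_{V\in\mathbf Z\cap K}\Big(\frac{1[v=z_V]}{\lambda_V(z_V)}-1\Big)\neq0,$$

and $\mathrm{an}(S_0)=B_I$. Choose $B\supseteq B_I$ maximal among the sets $\mathrm{an}(S)$ with $f_S\ne0$. Put $g=\sum_{\mathrm{an}(S)=B}f_S$, which is nonzero by orthogonality.

Every $S$ in this sum contains all sinks of $B$. So Lemma 3 gives $g=\sum_k\prod_{V\in B}h^k_V$. Differentiating (6) in all the kernels of $B$ removes the terms with $\mathrm{an}(S)\not\supseteq B$. By maximality, on plain kernels,

$$\sum_k\partial_{h^k}N=\int g^2\,d\lambda_K>0.$$

Some $\partial_{h^k}N$ is therefore nonzero. So is the derivative along its subfamily indexed by $C$.

By Lemma 1(iii), Step 1 applies to every singleton in $K$. Thus $N$ depends on each $\theta_V$, even when restricted to plain kernels.

*Step 2: irreducibility.* Suppose $N=F_1F_2$ with both factors nonconstant. Degrees in $\theta_V$ add, so each kernel occurs in exactly one factor. This partitions $K$ into nonempty sets $K_1,K_2$. Some link of Definition 3 joins them, and we exclude each kind.

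For a configuration $a$ of $K$, let $\delta_a$ denote the kernels $1[v=a_V]/\lambda_V(a_V)$. Then

$$F_1(\delta_a)F_2(\delta_a)=N(\delta_a)=(1+a_Y)\,\rho_K(a)/\lambda_K(a).\tag{7}$$

*A common block.* By (7), $K_1$ and $K_2$ are independent under $\rho$. Also, $K$ is independent of its complement. Hence no block meets both $K_1$ and $K_2$.

*An arrow $V\to W$ with $V\notin\mathbf Z$.* Say $V\in K_1$ and $W\in K_2$. Choose $a,a'$ in the support of $\rho_K$ with $a_V\ne a'_V$. By (7), $F_1(\delta_a)\ne0$. Setting the kernels of $K_1$ to $\delta_a$ in $N$ shows that $F_2$ involves only those rows of $\theta_W$ in which the parent $V$ equals $a_V$. The same holds with $a'_V$. So $F_2$ does not involve $\theta_W$, a contradiction.

*An edge $V\leftrightarrow W$.* Again say $V\in K_1$ and $W\in K_2$. By Step 1, there are tuples $\alpha_0,\alpha_1$ of plain kernels on $K_1$, differing only at $V$, with $F_1(\alpha_0)\ne F_1(\alpha_1)$. Choose $\beta_0,\beta_1$ likewise for $F_2$ and $W$.

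Let $\xi$ indicate one value of a common exogenous argument of $V$ and $W$, so that $0<P(\xi=1)<1$. Let $\hat\alpha$ be the tuple whose kernel at $V$ reads $\xi$ and acts as $\alpha_\xi$, and define $\hat\beta$ likewise. For plain $\beta$, conditioning on $\xi$ gives $N(\hat\alpha,\beta)=\mathbb E[F_1(\alpha_\xi)]\,F_2(\beta)$. Choosing $F_2(\beta)\neq0$ yields $F_1(\hat\alpha)=\mathbb E[F_1(\alpha_\xi)]$. Similarly, $F_2(\hat\beta)=\mathbb E[F_2(\beta_\xi)]$. Conditioning once more,

$$\mathbb E[F_1(\alpha_\xi)F_2(\beta_\xi)]=N(\hat\alpha,\hat\beta)=\mathbb E[F_1(\alpha_\xi)]\;\mathbb E[F_2(\beta_\xi)].$$

But two nonconstant functions of one nondegenerate bit have nonzero covariance. This contradiction proves irreducibility.

*Step 3: conclusion.* If $N$ divided $D$, comparing degrees would make $N/D$ constant. However, $N/D=1+a_Y$ at $\delta_a$ for each $a$ in the support of $\rho_K$, and both values of $a_Y$ occur. So $N$ does not divide $D$.

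Take $h$ from Step 1. If $D\,\partial_hN=N\,\partial_hD$, then $N$ divides $\partial_hN$, by unique factorization. This is impossible: $\partial_hN$ is nonzero and involves no kernel of $C$, whereas $N$ involves all of them. □

### A.4 A perturbation that no source detects

**Lemma 5.** *Fix a system with strictly positive kernels. Let $C\neq\emptyset$ be bidirected-connected and reachable in $\mathcal G^*$, but not covered. Let $(h_V)_{V\in C}$ be directions in the target. For all small $t>0$, there is a system with the same source distributions whose target c-factors satisfy*

$$\tilde Q^*[S]=Q^*[S]+t\,\Big(\prod_{V\in C}h_V\Big)\,Q^*[S\setminus C]\qquad\text{for all }S\supseteq C.\tag{8}$$

*Proof.* Write $S^i$ for the set of mechanisms used by $S$ in domain $i$. For a set $F$ of mechanisms that occur together in some domain, the parents, the induced graph and the c-factor $Q[F]$ are the same in all domains containing $F$. Put $\Gamma_F=\prod(1-E_V)$, with the product over the sinks of $F$.

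Let $\mathcal F$ consist of $C^*$ and all sets $S^i\supseteq C^*$ such that $i$ is a source and $S$ is bidirected-connected and reachable in $\mathcal G^i$. No set of the second kind is contained in $\mathbf V^*$. Otherwise source $i$ would cover $S$, and $C$ would be covered by Lemma 1(i). In particular, $C^*$ is not of the second kind.

Define, by increasing size of $F\in\mathcal F$,

$$H_{C^*}=\prod_{V\in C}h_V,\qquad H_F=-\Gamma_F\sum_{F'\in\mathcal F,\ F'\subsetneq F}H_{F'}\,Q[F\setminus F']\quad(F\neq C^*).\tag{9}$$

For $F\ne C^*$, the function $H_F$ depends only on $F$ and its parents, and $\Gamma_FH_F=H_F$. By Lemma 3, every $H_F$ can therefore be written as $\sum_k\prod_{m\in F}h^{F,k}_m$, where $h^{F,k}_m$ is a direction for the mechanism $m$.

For each pair $(F,k)$, choose a spanning tree of the bidirected edges of $F$. Attach a fresh uniform sign $\xi^{F,k}_e$ to each tree edge $e$, as an exogenous argument of its two endpoint mechanisms. These mechanisms already share an argument in every domain that contains both, so no diagram changes. Set

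$$\tilde\theta_m=\theta_m+\sum_{(F,k):\,m\in F}t^{1/|F|}\,h^{F,k}_m\prod_{e\ni m}\xi^{F,k}_e.$$

For small $t$ these are positive kernels, one per mechanism, so they define a system.

Let $L$ be a set of mechanisms from one domain, and expand $\prod_{m\in L}\tilde\theta_m$. Consider, in one term, the mechanisms that select the summand $(F,k)$. If they form a nonempty proper subset of $F$, some tree edge leaves that subset. Its sign then occurs exactly once, and the term has mean zero. If they form all of $F$, each sign of that tree occurs twice. Two different pairs cannot both be selected in full, because every $F$ contains $C^*$. Hence, exactly,

$$\tilde Q[L]=Q[L]+t\sum_{F\in\mathcal F,\ F\subseteq L}H_F\,Q[L\setminus F].\tag{10}$$

In the target, only $F=C^*$ contributes. This is (8).

Now fix a source $i$. We show by induction on $|S|$ that $d_S=\tilde Q^i[S]-Q^i[S]$ vanishes for every $S$ reachable in $\mathcal G^i$. The empty set is trivial. If $S$ has several c-components, apply (1) and the induction hypothesis.

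Suppose $S$ has one c-component. For each sink $V$, we have $E_Vd_S=d_{S\setminus\{V\}}=0$, so $d_S=\Gamma_{S^i}d_S$. If $S^i\not\supseteq C^*$, the sum in (10) is empty. Otherwise $S^i\in\mathcal F\setminus\{C^*\}$, and (9) and (10) give $\Gamma_{S^i}d_S=0$. Thus $d_S=0$ in both cases. Taking $S=\mathbf V$ shows that $P^i$ is unchanged. □

### A.5 Proof of Theorem 1(b) and (c)

**Finite supports.** Suppose the criterion fails for a measure $\mu$, with an uncovered c-component $C$ of some $B_I$. By Lemma 1(ii), Lemma 5 applies to $C$. Take $h$ from Lemma 4. By (8), the perturbation changes the ratio in (4) by

$$\frac{N+t\,\partial_hN}{D+t\,\partial_hD}-\frac ND=\frac{t\,(D\,\partial_hN-N\,\partial_hD)}{D\,(D+t\,\partial_hD)}.\tag{11}$$

A nonzero polynomial vanishes only on a Lebesgue-null set, so (11) is nonzero for almost every system. This proves (c).

**General supports.** For each $V$, choose a refining sequence of finite partitions whose cells generate the Borel sets. The union of the $\lambda_V$-null cells is $\lambda_V$-null. It is therefore $\mu^{\mathbf r}$-null for almost every $\mathbf r$, and we discard it. We may assume that every partition has at least two cells. Let $\mu^{\mathbf r,n}$ be the image of $\mu^{\mathbf r}$ on the cells of level $n$, with the image of $\lambda$ as reference measure.

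Consider the finitely many statements "$V$ is determined", "$V$ is free", "$J$ is independent of $\mathbf X\setminus J$" and "$\mu^{[I]}=0$". A finite signed measure is determined by its values on products of cells. So each statement holds for $\mu^{\mathbf r}$ iff it holds at every level. If it fails at one level, it fails at all later levels. Thus, for large $n$ depending on $\mathbf r$, the measures $\mu^{\mathbf r,n}$ and $\mu^{\mathbf r}$ have the same determined features, core and interactions.

A system on the cells lifts to the original spaces by reading its kernels as step functions. Lifting preserves equality of source distributions. The ratio (4) for the lifted system and $\mu^{\mathbf r}$ equals that for the finite system and $\mu^{\mathbf r,n}$.

We now build a countable family of pairs of systems that does not depend on $\mathbf r$. Take the argument sets of any system and make all exogenous variables fair bits. Range over

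- all levels $n$;
- a countable dense set of strictly positive kernel tuples at that level;
- all sets $C$ allowed in Lemma 5; and
- all $h=(h_V)_{V\in C}$ drawn from fixed finite bases of the spaces of directions.

For each choice, fix one perturbation from Lemma 5, and lift both the original and the perturbed system. The two systems of each pair have the same source distributions.

Suppose the criterion fails at $\mathbf r$. Then it fails for some $\mu^{\mathbf r,n}$. The polynomial in Lemma 4 is multilinear in $h$ and continuous in the kernels, so it is nonzero at one of our choices. By (11), the ratios (4) of that pair differ at $\mathbf r$.

If the scores of every pair agreed almost everywhere, the values at which the criterion fails would therefore lie in a countable union of null sets. This proves (b). □

### A.6 Proofs of Corollaries 1 and 2

Reachability of $C$ can be tested greedily: delete any sink outside $C$, or any c-component disjoint from $C$, until neither is possible. By Lemma 1(i), this ends at $C$ iff $C$ is reachable. So covering is decidable in polynomial time.

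**Corollary 1.** The measure $\mu^{\mathbf r}$ is Gaussian with covariance $\Sigma$ and support $\{M\mathbf x=\mathbf r\}$. This gives the determined features and the blocks. A zero column gives a free feature. If column $k$ is nonzero, every line parallel to axis $k$ meets the support at most once, so $X_k$ is not free.

Let $I$ be the set of all constrained features in $K$. It is a union of blocks, so the support of $\mu^{\mathbf r}$ is a product $L\times L'$, where $L$ is the support of $\mu_I$. Every line parallel to an axis in $I$ meets $L$ at most once. Hence $(\mu_J\otimes\lambda_{I\setminus J})(L)=0$ for $J\subsetneq I$, and $\mu^{[I]}(L)=1$.

Thus $I$ is an interaction that contains all others in $K$, and $B_I=K$ by Lemma 1(iii). By Lemma 1(i) and (ii), the condition for this interaction implies the conditions for the others. Finally, $\Sigma$ is computable in polynomial time by Gaussian elimination. □

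**Corollary 2.** Take $\lambda$ uniform. The number of level sets and the number of subsets of $\mathbf X$ are both at most the size of the table. So Definitions 2–4 can be checked exhaustively in polynomial time.

For hardness, we reduce from deciding whether a circuit $c$ on $d\geq 1$ bits accepts exactly half of its inputs. This is the standard $\mathsf{C_=P}$-complete problem (see [19]). Let $Y,X_1,\dots,X_d$ be binary, with one common hidden cause and no arrows. Take $d$ sources, with $\Delta_{*k}=\{X_k\}$ and $\Delta_{jk}=\{X_j,X_k\}$ for $j\ne k$. Put

$$\phi(\mathbf x)=c(\mathbf x)\oplus x_1\oplus\dots\oplus x_d.$$

Here $B_I=I\cup\mathbf Z\cup\{Y\}$ is a single c-component, and it is uncovered iff $I\cup\mathbf Z=\mathbf X$. Let $\chi_I=(-1)^{\sum_{X_k\in I}x_k}$. The density of $\mu^{[I]}$ is $\mathbb E_\mu[\chi_I]\,\chi_I$, and a free feature forces $\mathbb E_\mu[\chi_{\mathbf X}]=0$. So the criterion fails at $r$ iff $\mathbb E_{\mu^r}[\chi_{\mathbf X}]\neq0$. Since

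$$\sum_{\mathbf x:\,\phi(\mathbf x)=r}\chi_{\mathbf X}(\mathbf x)=\frac{(-1)^r}{2}\sum_{\mathbf x}(-1)^{c(\mathbf x)},$$

$\phi$ is transportable iff $c$ accepts exactly half of its inputs. □

### A.7 Proof of Theorem 2

Lemmas 2 and 4 apply to each source, because the diagram is shared. If $K_{\mathbf r}\cap\Delta_{ij}=\emptyset$, then $Q^i[K_{\mathbf r}]=Q^j[K_{\mathbf r}]$. By Lemma 2, the two scores agree at $\mathbf r$ in every system.

Conversely, fix a nonempty set of feature values, regarded as a level set. Suppose its core contains some $V\in\Delta_{ij}$. Let $N^i,D^i$ be the polynomials of A.3 for source $i$. The two scores agree on this level set iff

$$N^iD^j-N^jD^i=0.$$

If this held identically, $N^i/D^i$ would not depend on $\theta^i_V$, which is not a parameter of domain $j$. That contradicts Lemma 4 with $C=\{V\}$, which applies by Lemma 1(iii). So equality holds only on a null set of systems. There are finitely many possible level sets and pairs $i,j$. Removing all these null sets proves (3).

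Statements 1 and 2 are equivalent by (3). Under statement 2, every target allowed by CMS has $Q^*[K_{\mathbf r}]=Q^1[K_{\mathbf r}]$. Lemma 2 then gives statement 3 and the value of the score. Finally, each source is itself a target allowed by CMS, as observed in [9, Lemma 1]. So statement 3 implies statement 1. □

## References

[1] M. Arjovsky, L. Bottou, I. Gulrajani, and D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

[2] Y. Chen and A. Darwiche. Identifying causal effects under functional dependencies. *NeurIPS*, 2024.

[3] Y. Chen and A. Darwiche. On the granularity of causal effect identifiability. arXiv:2510.16703, 2025.

[4] J. D. Correa and E. Bareinboim. From statistical transportability to estimating the effect of stochastic interventions. *IJCAI*, 2019.

[5] R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics* 46, 2018. Numbering follows arXiv:1501.02103.

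[6] R. J. Evans and T. S. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli* 25, 2019.

[7] Y. Felekis, P. Giampouras, F. M. Zennaro, and T. Damoulas. Generalised transportability via causal abstractions. arXiv:2608.15645, 2026.

[8] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19, 1948.

[9] K. Jalaldoust and E. Bareinboim. Transportable representations for domain generalization. *AAAI*, 2024. Numbering follows Technical Report R-99, Columbia University, February 2024.

[10] K. Jalaldoust, A. Bellot, and E. Bareinboim. Partial transportability for domain generalization. *NeurIPS*, 2024.

[11] Y. Kivva, E. Mokhtarian, J. Etesami, and N. Kiyavash. Revisiting the general identifiability problem. *UAI*, 2022.

[12] Y. Kivva, J. Etesami, and N. Kiyavash. On identifiability of conditional causal effects. *UAI*, 2023.

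[13] S. Lee, J. D. Correa, and E. Bareinboim. General transportability: Synthesizing observations and experiments from heterogeneous domains. *AAAI*, 2020.

[14] C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

[15] J. Pearl and E. Bareinboim. Transportability of causal and statistical relations: A formal approach. *AAAI*, 2011.

[16] A. Shpilka and I. Volkovich. On the relation between polynomial identity testing and finding variable disjoint factors. *ICALP*, 2010.

[17] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

[18] J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. *UAI*, 2002.

[19] K. W. Wagner. The complexity of combinatorial problems with succinct input representation. *Acta Informatica* 23, 1986.
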